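# The Volume Cost of Shape-Adaptive Conditional Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax calibration method of Bao et al. (2026) learns the shape of a prediction set, but its guarantee needs a weight class that approximates the unknown conditional coverage functions. We determine what can be done without such a class. Suppose that the nominal coverage exceeds one half, that $M$ candidate predictors take values in a family of shapes, and that one candidate has exact test-conditional coverage. The output may have $L$ times the mean volume of the largest candidate. Under a Helly-type condition, satisfied by shapes with a common point and by axis-parallel boxes, the minimax mean squared undercoverage has two explicit thresholds in $L$. For $M$ above a constant and $\log M\le n$, it is of constant order below the first, of order $\sqrt{\log M/n}$ between them, and $O(\log M/n)$ from the second on. The first threshold equals $1$ for sublevel sets of a score. In dimension $p\ge2$ it equals $\kappa^{2p-2}$ for centered boxes of aspect ratio at most $\kappa$, and it is infinite for unrestricted boxes or ellipsoids. For a masked continuous conditioning variable and any shape family, consistency requires the same worst-case volume factor as the union of all candidates.

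## 1 Introduction

A prediction set $C(X)$ should contain the label $Y$ with probability $1-\alpha$. Conformal prediction achieves this on average. Many applications also need the conditional miscoverage
$$\alpha(Z;C)=\mathbb P\{Y\notin C(X)\mid Z\}$$
to stay near $\alpha$ for a conditioning variable $Z$. For a continuous $Z=X$, no distribution-free method can guarantee this with informative sets (Vovk, 2012; Lei and Wasserman, 2014). A more modest goal is to fix a class $\mathfrak C$ of candidates and compete with its best member.

Bao et al. (2026) pursue this goal with Minimax Optimization Predictive Inference (MOPI). Their candidates may be boxes or ellipsoids whose shape varies with $x$, and $Z$ may be masked at test time. MOPI tests each candidate against a class $\mathcal F$ of weight functions. Writing $\mathsf{MSCE}(C)=\mathbb E(\alpha(Z;C)-\alpha)^2$, their Theorem 4.1 gives, under conditions on $\mathcal F$, a bound of the form
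$$\mathsf{MSCE}(\widehat C)\lesssim \min_{C\in\mathfrak C}\mathsf{MSCE}(C)+\eta^2+\text{complexity terms for }\mathfrak C\text{ and }\mathcal F.\tag{1}$$
Here $\eta$ bounds the $L_2$ error with which a ball of $\mathcal F$ approximates the differences between the miscoverage functions of the candidates and that of the oracle.

The weight class thus acts as a model of the conditional distribution. A small class can leave $\eta$ large, and a large class inflates the last term. We ask whether this model can be dropped, keeping only the assumption that some candidate is valid. The answer depends on the geometry of the shapes.

### 1.1 Main ideas and contributions

Let $\mathcal S$ be the family of shapes that the candidates use. For a finite subfamily $\mathcal A$, put
$$\rho(\mathcal A)=\frac{|\bigcup_{S\in\mathcal A}S|}{\min_{S\in\mathcal A}|S|}.\tag{2}$$
Let $\Lambda_2$ be the supremum of $\rho$ over subfamilies with a common point. Let $\Lambda_1$ be the same supremum restricted to *antichains*, in which no member contains another.

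Antichains appear for the following reason. If two nested shapes have equal coverage, their difference has probability zero, so the larger one can be discarded. If two shapes cross, the sample may never reveal which is conditionally valid, and both must be covered.

Our contributions, all for $\alpha<1/2$, are as follows.

1. **Oracle inequalities without a weight class.** For $Z=X$ and a finite or VC class of candidates, we bound the undercoverage with no $\eta$ and no assumption on the distribution. Under a Helly-type condition, the volume factor $\Lambda_1$ gives a square-root bound. The factor $\Lambda_2$ gives a one-sided version of (1) with the fast rate.

2. **Matching lower bounds.** Below $\Lambda_1$, no procedure is uniformly consistent. Below $\Lambda_2$, none beats the square-root rate. Both statements hold for suitable finite classes containing an exactly valid candidate, and allow arbitrary randomized outputs.

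3. **Explicit thresholds.** We evaluate the constants for sublevel sets, boxes and ellipsoids. We also show that one crossing pair of shapes makes the $\eta^2$ term in the two-sided bound (1) unavoidable at every finite volume factor.

4. **Masked variables.** If $Z$ may be continuous and masked, the threshold for consistency is the supremum of $\rho$ over all finite subfamilies. A rule that ignores the data attains it.

### 1.2 Related works

Barber et al. (2021) study the limits of approximate conditional coverage over all distributions. Gibbs et al. (2025) obtain guarantees relative to a chosen class of weights. Areces et al. (2024) prove lower bounds in terms of the complexity of such a class, and Ohn (2026) gives a nonparametric minimax theory for highest-density sets. Our lower bounds concern a learner who knows that one of a few listed predictors is exactly valid.

Yang and Kuchibhotla (2025) and Gasparin and Ramdas (2024) select or merge prediction sets under marginal coverage. Closer to our question, Min et al. (2026) and Zhou et al. (2026) select for conditional coverage, and Braun et al. (2025) audit it with classifiers. The consistency theorem of Zhou et al. assumes that the coverage function can be estimated in supremum norm. Our procedures never estimate it.

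The basic tools are established. Building tests from the candidates goes back to Yatracos (1985). Solving a game at each step of a multiplicative-weights scheme follows Lee et al. (2022), and our update is that of Cesa-Bianchi et al. (2007). Hiding a mixture in a fine partition of the covariate space is a standard device (Barber, 2020; Lee and Barber, 2021). Duan et al. (2021) prove a related obstruction for Bellman residual minimization without completeness. What is new here is the geometric thresholds, together with the rules and constructions that match them.

**Notations.** We write $\tau=1-\alpha$, $\gamma=(1-2\alpha)/4$ and $[M]=\{1,\dots,M\}$. Lebesgue measure is $|\cdot|$, the uniform law on $S$ is $\mu_S$, and $\delta_y$ is a point mass. For a measure $Q$, we write $Q\varphi=\int\varphi\,dQ$.

## 2 Conditional Coverage under a Volume Budget

### 2.1 Problem setup

Throughout, $0<\alpha<1/2$, $1\le L<\infty$, $M\ge2$ and $Y\in\mathbb R^p$. A *shape family* $\mathcal S$ consists of Borel sets of positive finite volume. A *candidate* is a map $x\mapsto C(x)\in\mathcal S$, with mean volume $V(C)=\mathbb E|C(X)|$. All maps are assumed measurable, including the collection of membership patterns that finitely many candidates realize at $x$.

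A *procedure* receives $n$ i.i.d. copies of $(X,Y,Z)$ and an independent seed. It returns a function $\widehat\varphi(x,y)\in[0,1]$, the probability of including $y$ in the set issued at $x$. We set
$$\alpha(Z;\varphi)=1-\mathbb E[\varphi(X,Y)\mid Z],\qquad V(\varphi)=\mathbb E\int\varphi(X,y)\,dy.$$
The lower bounds allow every such output. The upper bounds use ordinary sets.

A law is *realizable* for a finite class $\mathfrak C$ if some $C\in\mathfrak C$ has $\alpha(Z;C)=\alpha$ almost surely. A procedure has *inflation* $L$ if
$$\mathbb E V(\widehat\varphi)\le L\max_{C\in\mathfrak C}V(C)\quad\text{under every realizable law.}$$
Some volume constraint is needed, since $\varphi\equiv1-\alpha$ has perfect coverage.

Extra volume cannot repair the two-sided error.

**Proposition 2.1.** *Suppose $S,S'\in\mathcal S$ intersect and neither contains the other. Let $\mathfrak C$ consist of the constant maps $S$ and $S'$, let $Z=X\in[0,1)$, and let $0<\eta\le\alpha/2$. For every $n$, every procedure of finite inflation satisfies*
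$$\sup_P\ \mathbb E\,\mathsf{MSCE}(\widehat\varphi)\ge\eta^2/20.$$
*The supremum is over realizable laws under which the two miscoverage functions differ by at most $\eta$ everywhere.*

For these laws, Assumption 2 of Bao et al. holds with this $\eta$ and with $\mathcal F$ equal to the constants. All other terms of (1) then vanish as $n\to\infty$, so the order $\eta^2$ cannot be improved.

We therefore study the undercoverage part of the error,
$$\mathsf{MSCE}_+(\varphi)=\mathbb E\big(\alpha(Z;\varphi)-\alpha\big)_+^2,$$
and its minimax value
$$\mathcal R_n(L,M)=\sup_{\mathfrak C}\ \inf_{\widehat\varphi\text{ of inflation }L}\ \sup_{P\text{ realizable},\ Z=X}\mathbb E\,\mathsf{MSCE}_+(\widehat\varphi).$$
The outer supremum is over covariate spaces and classes of at most $M$ candidates with shapes in $\mathcal S$. We define $\mathcal R_n^{\rm mask}(L,M)$ in the same way, except that $Z$ is a real variable with arbitrary dependence on $(X,Y)$, observed only in the calibration sample.

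### 2.2 Geometric constants of a shape family

With $\mathcal A$ ranging over nonempty finite subfamilies of $\mathcal S$, define
$$\begin{aligned}
\Lambda_1&=\sup\{\rho(\mathcal A):\mathcal A\text{ is an antichain with a common point}\},\\
\Lambda_2&=\sup\{\rho(\mathcal A):\mathcal A\text{ has a common point}\},\\
\Lambda_3&=\sup\rho(\mathcal A).
\end{aligned}$$
Define $\bar\Lambda_1$ and $\bar\Lambda_2$ by requiring only pairwise intersections in place of a common point. Clearly $\Lambda_i\le\bar\Lambda_i$. Our upper bounds use $\bar\Lambda_i$ and our lower bounds use $\Lambda_i$, for every family. They match under the following Helly-type condition.

**Assumption 1.** $\bar\Lambda_1=\Lambda_1$ and $\bar\Lambda_2=\Lambda_2$.

This holds if all shapes share a point, as when the center is pretrained and only the shape is calibrated. It also holds for any family of closed axis-parallel boxes, because finitely many pairwise intersecting intervals have a common point.

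### 2.3 Examples of shape families

**Proposition 2.2.** *Let $\kappa>1$ and $p\ge2$. The first and last rows below also hold for $p=1$. Each family satisfies Assumption 1 and has the stated constants. Boxes are axis-parallel, and "centered" means centered at the origin.*

| Shape family | $\Lambda_1$ | $\Lambda_2$ | $\Lambda_3$ |
|---|---|---|---|
| Nested sets, with $D=\sup\lvert S\rvert/\inf\lvert S\rvert$ | $1$ | $D$ | $D$ |
| Centered boxes, half-sides in $[1,\kappa]$ | $\kappa^p-(\kappa-1)^p$ | $\kappa^p$ | $\kappa^p$ |
| Centered ellipsoids, semi-axes in $[1,\kappa]$ | $\kappa^p$ | $\kappa^p$ | $\kappa^p$ |
| Centered boxes, side ratios at most $\kappa$ | $\kappa^{2p-2}$ | $\infty$ | $\infty$ |
| Centered ellipsoids, axis ratios at most $\kappa$ | in $[\kappa^{2p-1}/12,\ \kappa^{2p-1}]$ | $\infty$ | $\infty$ |
| Boxes (respectively ellipsoids) with any center and semi-axes in $[1,\kappa]$ | $(2\kappa)^p$ | $(2\kappa)^p$ | $\infty$ |

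The first row covers sublevel sets of a score. Letting $\kappa\to\infty$ gives $\Lambda_1=\infty$ for the unrestricted box and ellipsoid families of Bao et al. For $p\ge2$ this remains true when the center is fixed.

## 3 Calibration without a Weight Class

Let $\mathfrak C=\{C_1,\dots,C_M\}$. We maintain a probability vector $w$ on the candidates. In this section we fix $x$ and write $C_j=C_j(x)$ and $\psi_j(y)=\mathbf 1\{y\in C_j\}-\tau$.

### 3.1 Merging candidates at one covariate value

**Lemma 3.1.** *There is a random index set $G\subseteq[M]$ such that the sets $C_j$, $j\in G$, intersect pairwise, and $q_j=\mathbb P(j\notin G)$ satisfies*
$$\sum_jw_jq_j\{\psi_j(y)+2\gamma\}\le0\quad\text{for all }y.\tag{3}$$

The admissible laws of $G$ form a polytope. We take its lexicographically smallest point, which is measurable in $(x,w)$.

Independently of $G$, draw an *anchor* $I\sim w$. If $I\notin G$, put $U_1=U_2=C_I$. If $I\in G$, put
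$$U_1=\bigcup\{C_j:j\in G,\ C_j\text{ does not strictly contain }C_I\},\qquad U_2=\bigcup_{j\in G}C_j.$$
Rule 1 issues $U_1$ and Rule 2 issues $U_2$.

### 3.2 Learning the weights

For Rule 1, define
$$\ell_j=\mathbb P_{G,I}(y\in C_j\setminus U_1),\qquad f_j=\sum_{i:\,C_i\subsetneq C_j}w_i-\sum_{i:\,C_i\supsetneq C_j}w_i-\frac{q_j}{\gamma},\qquad g_j=\ell_j-f_j\psi_j.$$
Use the step size $\lambda=(\gamma/2)\min\{1/2,\sqrt{\log M/n}\}$. The functions $f_j$ take the place of the weight class, and are computed from the candidates and $w$ alone.

For Rule 2, use $g_j=q_j(\psi_j+\gamma)$ and $\lambda=\gamma/4$.

Start from the uniform vector $w_1$. For $t=1,\dots,n$, set
$$w_{t+1,j}\propto w_{t,j}\{1+\lambda g_j(X_t,Y_t,w_t)\}.$$
Then draw $T$ uniformly from $[n]$, one anchor $I\sim w_T$, and one uniform seed. At each $x$, use this seed to sample $G$ from the law that Lemma 3.1 assigns to $(x,w_T)$. The resulting set $U_k$ is $\widehat C_k(x)$.

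If the shapes share a point, one can simply take $G=[M]$. Rule 1 then needs $O(M^2)$ inclusion tests per observation. In general, Lemma 3.1 is a linear program that may be exponentially large in $M$.

## 4 Theoretical Results

### 4.1 Oracle inequalities

**Theorem 4.1.** *Let $Z=X$, and let $\mathfrak C$ consist of $M$ candidates with shapes in $\mathcal S$. For $k=1,2$ and all $x$,*
$$|\widehat C_k(x)|\le\bar\Lambda_k|C_I(x)|.$$
*Moreover, under every distribution,*
$$\mathbb E\,\mathsf{MSCE}_+(\widehat C_1)\le\mathbb E\big(\alpha(X;\widehat C_1)-\alpha\big)_+\le\frac2\gamma\min_{C\in\mathfrak C}\sqrt{\mathsf{MSCE}(C)}+\frac4\gamma\sqrt{\frac{\log M}n},\tag{4}$$
$$\mathbb E\,\mathsf{MSCE}_+(\widehat C_2)\le\Big(1+\frac2{\gamma^2}\Big)\min_{C\in\mathfrak C}\mathsf{MSCE}_+(C)+\frac{8\log M}{\gamma^2n}.\tag{5}$$

Neither bound involves the dimension or cardinality of the covariate space. The proof also allows $\mathcal S$ to depend on $x$, as it does after a pretrained normalization. In that case $\bar\Lambda_k$ is evaluated at $x$.

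**Corollary 4.1.** *Suppose the graphs $\{(x,y):y\in C(x)\}$ of a possibly infinite class have VC dimension at most $d$, where $1\le d\le n$. With $2n$ observations, the same volume bounds hold. So do (4) and (5), up to universal constant factors, with infima for minima and $d\log(en/d)$ in place of $\log M$.*

Inflation is measured against the largest candidate, which strengthens the lower bounds. At a slower rate, one can also compete with the smallest valid candidate.

**Corollary 4.2.** *In Theorem 4.1, suppose that $|C_j(x)|\le\bar v$ for all $j,x$ and that $r=\sqrt{\log M/n}\le1/2$. A variant of Rule 1 satisfies, for every candidate $C^*$ with $\mathsf{MSCE}(C^*)=0$,*
$$\mathbb E\,\mathsf{MSCE}_+(\widehat C)\le\sqrt r+4r/\gamma,\qquad \mathbb EV(\widehat C)\le\bar\Lambda_1\{V(C^*)+4\bar v\sqrt r/\gamma\}.$$

### 4.2 Lower bounds and minimax rates

**Theorem 4.2.** *Let $\mathcal S$ be any shape family. There are constants $c>0$ and $M_0$, depending only on $(\mathcal S,L,\alpha)$, such that the following hold for every $n$.*

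*(i) If $L<\Lambda_1$ and $M\ge M_0$, then $\mathcal R_n(L,M)\ge c$.*

*(ii) If $L<\Lambda_2$ and $M\ge M_0$, then $\mathcal R_n(L,M)\ge c\min\{1,\sqrt{\log M/n}\}$.*

*(iii) If $\mathcal S$ contains infinitely many disjoint shapes of equal volume, then $\mathcal R_n(L,M)\ge d/(128n)$ for every integer $1\le d\le n$ with $\lceil16Ln\rceil^d\le M$.*

Theorems 4.1 and 4.2 together give the main result.

**Corollary 4.3.** *Under Assumption 1, for $M\ge M_0$ and $\log M\le n$,*
$$\mathcal R_n(L,M)\ \begin{cases}\asymp 1,&L<\Lambda_1,\\[2pt] \asymp\sqrt{\log M/n},&\Lambda_1\le L<\Lambda_2,\\[2pt] \lesssim\log M/n,&L\ge\Lambda_2,\end{cases}$$
*with constants depending only on $(\mathcal S,L,\alpha)$.*

The thresholds are exact, endpoints included, and do not depend on $\alpha$. For the families in Theorem 4.2(iii), the last rate is sharp up to a logarithmic factor in $n$ once $M\ge\lceil16Ln\rceil$.

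For example, centered rectangles with half-sides in $[1,3]$ have thresholds $5$ and $9$. Centered boxes in $\mathbb R^6$ with aspect ratio at most $2$ need a volume factor of $1024$ for uniform consistency. For unrestricted ellipsoids, no finite factor suffices for all finite classes.

### 4.3 Masked conditioning variables

**Theorem 4.3.** *Let $\mathcal S$ be any shape family. If $L\ge\Lambda_3$, then $\mathcal R_n^{\rm mask}(L,M)=0$. If $L<\Lambda_3$, there are $c>0$ and $M_0$, depending only on $(\mathcal S,L,\alpha)$, such that $\mathcal R_n^{\rm mask}(L,M)\ge c$ for all $n$ and all $M\ge M_0$.*

Masking thus removes the advantage of nested shapes. For sublevel sets with an unbounded ratio of volumes, the consistency threshold moves from $1$ to $\infty$.

## 5 Concluding Remarks

In the worst case, the weight class of MOPI cannot be removed for free once shapes can cross. Under Assumption 1, we have found the exact volume needed to control undercoverage without it. The distributions that locate the thresholds vary rapidly with $Z$, so these results are compatible with the gains that Bao et al. report on smooth problems.

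Two questions remain. The first is to locate the thresholds between $\Lambda_i$ and $\bar\Lambda_i$ when Assumption 1 fails. The second is to attain the upper bounds for large parametric classes without enumerating candidates.

## References

Areces, F., Cheng, C., Duchi, J. and Kuditipudi, R. (2024). Two fundamental limits for uncertainty quantification in predictive inference. *COLT*.

Bao, Y., Zhang, C., Wang, Z., Ren, H. and Zou, C. (2026). Shape-adaptive conditional calibration for conformal prediction via minimax optimization. arXiv:2603.23374.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electron. J. Stat.* 14.

Barber, R. F., Candès, E., Ramdas, A. and Tibshirani, R. (2021). The limits of distribution-free conditional predictive inference. *Inf. Inference* 10.

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.

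Braun, S., Holzmüller, D., Jordan, M. I. and Bach, F. (2025). Conditional coverage diagnostics for conformal prediction. arXiv:2512.11779.

Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Mach. Learn.* 66.

Duan, Y., Jin, C. and Li, Z. (2021). Risk bounds and Rademacher complexity in batch reinforcement learning. *ICML*.

Gasparin, M. and Ramdas, A. (2024). Conformal online model aggregation. arXiv:2403.15527.

Gibbs, I., Cherian, J. and Candès, E. (2025). Conformal prediction with conditional guarantees. *J. R. Stat. Soc. B* 87.

Lee, D., Noarov, G., Pai, M. and Roth, A. (2022). Online minimax multiobjective optimization: multicalibeating and other applications. *NeurIPS*.

Lee, Y. and Barber, R. F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. *NeurIPS*.

Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. *J. R. Stat. Soc. B* 76.

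Min, Y., Peng, L. and Zou, C. (2026). A unified theory of conditional coverage in conformal prediction with applications. arXiv:2605.11602.

Ohn, I. (2026). Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. *ACML*.

Yang, Y. and Kuchibhotla, A. K. (2025). Selection and aggregation of conformal prediction sets. *J. Amer. Statist. Assoc.* 120.

Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

Zhou, Z., Zhang, X., Tao, C. and Yang, Y. (2026). Conformal prediction assessment: a framework for conditional coverage evaluation and selection. arXiv:2603.27189.

## A Proofs of Main Results

### A.1 Proof of Proposition 2.1

Choose $a\in S\cap S'$, $b\in S\setminus S'$ and $b'\in S'\setminus S$. Let $B$ be a set of large finite volume disjoint from $S\cup S'$, and let $X$ be uniform. Consider the label laws
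$$Q^+=\tau\delta_a+\eta\delta_{b'}+(\alpha-\eta)\mu_B,\qquad Q^-=(\tau-\eta)\delta_a+\eta\delta_b+\alpha\mu_B.$$
They give $S$ mass $\tau$ and $S'$ mass $\tau\pm\eta$. Define $\widetilde Q^\pm$ by exchanging $b$ and $b'$. All patchworks of either pair, in the sense of Lemma B.2, are among the laws in the proposition. The two pairs have the same equal mixture, and the corresponding law $\bar P$ is realizable.

Fix $\varphi=\widehat\varphi(x,\cdot)$, and put $e=Q^+\varphi-\tau$, $e'=\widetilde Q^-\varphi-\tau$ and $u=\mu_B\varphi$. Since $\tau-\eta\ge\eta$,
$$e-e'=\eta\{\varphi(a)-u\},\qquad -e'\ge\eta\{1-\varphi(a)\}-\alpha u.$$
Hence $e-2e'\ge\eta-u$, and Cauchy–Schwarz gives $e^2+e'^2\ge(\eta-u)_+^2/5$.

Apply Lemma B.2 to both pairs with $\beta=1/2$, and then Jensen's inequality. The two worst-case risks sum to at least $(\eta-\bar{\mathbb E}u)_+^2/10$. The inflation constraint under $\bar P$ gives $\bar{\mathbb E}u\le L\max(|S|,|S'|)/|B|$. Let $|B|\to\infty$. ∎

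### A.2 Proof of Proposition 2.2

We use two observations. First, if $S_0$ is a smallest member of an antichain, no other member contains it.

Second, suppose $S_0$ and a collection of shapes have a common point, and none of these shapes contains $S_0$. Then $\Lambda_1|S_0|$ is at least the volume of the union of their interiors. Indeed, finite subcollections approximate this volume. After adding $S_0$ to one, the maximal members form an antichain that includes $S_0$ and has the same union.

The first row is immediate. So are $\Lambda_2$, $\Lambda_3$ and Assumption 1 in the four centered rows. For those rows, let $a_1\ge\dots\ge a_p$ be the semi-axes of $S_0$, after permuting coordinates if necessary.

*Boxes with half-sides in $[1,\kappa]$.* An antichain containing $S_0$ lies in $\{y\in[-\kappa,\kappa]^p:|y_i|\le a_i\text{ for some }i\}$. The volume of this set divided by $|S_0|$ is
$$\frac{\kappa^p-\prod_i(\kappa-a_i)}{\prod_ia_i}.$$
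This is nonincreasing in each $a_i$, and so is at most $\kappa^p-(\kappa-1)^p$. For the converse, take all $a_i=1+\varepsilon$, and use the $p$ boxes with one half-side $1$ and the others $\kappa$. Let $\varepsilon\downarrow0$.

*Ellipsoids with semi-axes in $[1,\kappa]$.* Let $S_0$ be the ball of radius $1+\varepsilon$. No rotation of the ellipsoid with semi-axes $(1,\kappa,\dots,\kappa)$ contains it, and their interiors cover the open ball of radius $\kappa$. Hence $\Lambda_1\ge\kappa^p=\Lambda_2$.

*Boxes with bounded side ratio.* A box with half-sides $s_k$ that does not contain $S_0$ has $s_i<a_i$ for some $i$. Thus $s_k\le\kappa a_1$ for every $k$. Also $s_1\le\kappa a_2$, whether $i=1$ or $i\ge2$. The same bounds hold for $S_0$. The ratio is therefore at most
$$\frac{\kappa^pa_2a_1^{p-1}}{\prod_ka_k}=\kappa^p\prod_{k\ge3}\frac{a_1}{a_k}\le\kappa^{2p-2}.$$
The pair $(1,1/\kappa,\dots,1/\kappa)$ and $t(1,\kappa,\dots,\kappa)$ approaches this value as $t\uparrow1$.

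*Ellipsoids with bounded axis ratio.* An ellipsoid not containing $S_0$ has shortest semi-axis below $a_1$, so it lies in the ball of radius $\kappa a_1$. This gives $\Lambda_1\le\kappa^{2p-1}$.

For the converse, let $S_0$ have semi-axes $(1,1/\kappa,\dots,1/\kappa)$, with long axis $e_1$. Put $t^2=1-3/(2p)$. Let $E_u$ have semi-axis $t$ along a unit vector $u$ and $\kappa t$ in the orthogonal directions.

Suppose $0<\|y\|<\kappa t$ and $y_1^2/\|y\|^2<3/(2p)$. Let $u$ be the normalized projection of $e_1$ onto $y^\perp$. Then $u_1>t$, so $e_1\notin E_u$, while $y$ is interior to $E_u$. By Markov's inequality, such $y$ fill at least a third of the ball of radius $\kappa t$. Bernoulli's inequality gives $t^p\ge1/4$, so $\Lambda_1\ge\kappa^{2p-1}/12$.

*Free centers.* Let $B$ be $[-1,1]^p$ or the Euclidean unit ball, respectively. The union $U$ of a finite pairwise intersecting family satisfies $U-U\subseteq4\kappa B$. The Brunn–Minkowski inequality gives $2^p|U|\le|U-U|$, so $\bar\Lambda_2\le(2\kappa)^p$.

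Conversely, take $S_0=B$ and the translates of $\kappa B$ that have the origin on their boundary. None contains $B$, and their interiors cover $2\kappa B$ up to a null set. Hence $\Lambda_1\ge(2\kappa)^p$, which also proves Assumption 1. Disjoint translates give $\Lambda_3=\infty$. ∎

### A.3 Proof of Lemma 3.1

Consider the following finite zero-sum game. The minimizer chooses a possibly empty $G$ whose sets intersect pairwise. The maximizer chooses the membership pattern of a label $y$. The payoff is
$$\sum_{j\notin G}w_j\big(\mathbf 1\{y\in C_j\}-\tfrac12\big).$$
Against a mixed strategy $Q$, the choice $G=\{j:Q(C_j)>1/2\}$ is allowed and has nonpositive expected payoff. By the minimax theorem, some law of $G$ has nonpositive expected payoff against every $y$. This is (3), because $\tau-1/2=2\gamma$. ∎

### A.4 Proof of Theorem 4.1

*Volume.* The case $I\notin G$ is trivial, so let $I\in G$. The sets forming $U_2$ intersect pairwise and include $C_I$, so $|U_2|\le\bar\Lambda_2|C_I|$. Among the sets forming $U_1$, the distinct maximal ones are a pairwise intersecting antichain with union $U_1$. They include $C_I$, since none strictly contains it. Hence $|U_1|\le\bar\Lambda_1|C_I|$.

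*The weight update.* Under Rule 1, $|g_j|\le2+1/\gamma\le2/\gamma$. Under Rule 2, $|g_j|\le q_j\le1$. In both cases $|\lambda g_j|\le1/2$, so Lemma B.1 applies.

The vector $w_t$ is independent of $(X_t,Y_t)$. Evaluating everything at $w=w_T$ and a fresh pair $(X,Y)$, we obtain
$$\mathbb E\Big[g_j-\lambda g_j^2-\sum_iw_ig_i\Big]\le\frac{\log M}{\lambda n}\quad\text{for every }j.\tag{A.1}$$
Write $e_j=\alpha(X;C_j)-\alpha$ and $\bar q=\sum_iw_iq_i$. Then $\mathbb E[\psi_j\mid X,w]=-e_j$, and $\bar q=\mathbb P(I\notin G\mid X,w)$.

*Rule 1.* If $I,j\in G$ and $y\in C_j\setminus U_1$, then $C_I\subsetneq C_j$ and $y\notin C_I$. Therefore
$$\ell_j\le q_j+\bar q+\sum_{i:\,C_i\subsetneq C_j}w_i(\psi_j-\psi_i).$$
Multiply by $w_j$ and sum over $j$. The first two terms contribute $2\bar q$, which by (3) is at most $-\gamma^{-1}\sum_jw_jq_j\psi_j$. Collecting the coefficient of each $\psi_j$ gives
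$$\sum_jw_j\ell_j\le\sum_jw_jf_j\psi_j,\qquad\text{that is,}\qquad\sum_jw_jg_j\le0.$$

Let $r=\sqrt{\log M/n}$. If $r>1/2$, then (4) is trivial. Otherwise $\lambda=\gamma r/2$, and (A.1) gives $\mathbb Eg_j\le4r/\gamma$. Since $f_j$ depends only on $(X,w)$ and $|f_j|\le1+1/\gamma$,
$$\mathbb P\{Y\in C_j(X)\setminus\widehat C_1(X)\}=\mathbb E\ell_j\le(1+1/\gamma)\,\mathbb E|e_j|+4r/\gamma.$$
Finally, $\mathbb E(\alpha(X;\widehat C_1)-\alpha)_+\le\mathbb E|e_j|+\mathbb E\ell_j$ and $\mathbb E|e_j|\le\sqrt{\mathsf{MSCE}(C_j)}$. This proves (4).

*Rule 2.* By (3), $\sum_iw_ig_i\le-\gamma\bar q$. Also $g_j^2\le q_j$ and $\mathbb Eg_j=\mathbb E[q_j(\gamma-e_j)]$. Thus (A.1) yields
$$\mathbb E\big[q_j(3\gamma/4-e_j)+\gamma\bar q\big]\le\frac{4\log M}{\gamma n}.$$
Since $q_je_j\le\gamma q_j/4+(e_j)_+^2/\gamma$,
$$\mathbb E(q_j+\bar q)\le\frac2{\gamma^2}\mathsf{MSCE}_+(C_j)+\frac{8\log M}{\gamma^2n}.$$
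Whenever $I,j\in G$, we have $\widehat C_2(X)\supseteq C_j(X)$. Hence $\mathbb E\,\mathsf{MSCE}_+(\widehat C_2)\le\mathsf{MSCE}_+(C_j)+\mathbb E(q_j+\bar q)$, which proves (5). ∎

### A.5 Proofs of Corollaries 4.1 and 4.2

For Corollary 4.1, keep one candidate for each coverage pattern on the first $n$ observations. Sauer's lemma leaves at most $(en/d)^d$ candidates. Fix $C$, let $C'$ be its representative, and let $D$ be the probability of the symmetric difference of their graphs.

The bound of Blumer et al. (1989) for consistent hypotheses states that
$$\mathbb P(D>\varepsilon)\le2(2en/d)^d\,2^{-n\varepsilon/2}\quad\text{for }\varepsilon\ge8/n.$$
Integrating gives $\mathbb ED\lesssim d\log(en/d)/n$. Moreover $\mathsf{MSCE}(C')\le2\,\mathsf{MSCE}(C)+2D$, and likewise for $\mathsf{MSCE}_+$. Now apply Theorem 4.1 on the remaining observations. If only one representative remains, output it.

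For Corollary 4.2, add
$$\frac{\sqrt r}{\bar v}\Big(\sum_iw_i|C_i(x)|-|C_j(x)|\Big)$$
to $g_j$ in Rule 1. This term has $w$-average zero, and still $|g_j|\le3+1/\gamma\le2/\gamma$. For $C_j=C^*$, the proof of (4) now gives
$$\mathbb E\ell_j+\frac{\sqrt r}{\bar v}\{\mathbb EV(C_I)-V(C^*)\}\le\frac{4r}\gamma.$$
The first term is nonnegative and the second is at least $-\sqrt r$. Both claims follow. ∎

### A.6 A common construction for the lower bounds

Take a finite family $\mathcal A$ with $\rho(\mathcal A)>L$. Let $U$ be its union and $S_0$ a member of least volume. Choose a minimal subfamily $S_1,\dots,S_N$ with $S_0\cup\dots\cup S_N=U$. Since $L\ge1$, we have $N\ge1$.

Put $v=|S_0|+N|U|/m$, where the integer $m>N$ is so large that
$$\Delta:=1-\frac{Lv}{|U|}>0\qquad\text{and}\qquad\frac{\tau}{1-N/m}\le\tau+\frac\alpha2.$$
Choose $B$ disjoint from $U$, of finite volume, with $\alpha Lv/|B|\le\Delta/(8m)$.

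For $i\in\mathbb Z_m$, let $T_i=S_i$ if $1\le i\le N$, and $T_i=S_0$ otherwise. Given $d\ge1$, split $[0,1)$ into $dm$ equal intervals, labelled by $(s(x),i(x))\in[d]\times\mathbb Z_m$. The $m^d$ candidates are
$$C_\theta(x)=T_{i(x)-\theta_{s(x)}},\qquad\theta\in\mathbb Z_m^d.$$
For uniform $X$, each has mean volume at most $v$.

**Lemma A.1.** *Let $0<\beta<1$. Suppose that for each $\theta$ there is a law $\bar P_\theta$ under which $X$ and $Z$ are uniform on $[0,1)$, and $(X,Y)$ given $Z=z$ has law $(1-\beta)K^0_\theta(z)+\beta K^1_\theta(z)$. Assume the following.*

*(a) Both kernels give the graph of $C_\theta$ mass $\tau$, for every $z$.*

*(b) Under $\int K^1_\theta(z)\,dz$, $X$ is uniform and $Y\mid X\sim\tau\mu_{C_\theta(X)}+\alpha\mu_B$.*

*(c) $\mathrm{TV}(\bar P_\theta^n,\bar P_{\theta'}^n)\le\Delta/(2m)$ whenever $\theta$ and $\theta'$ differ in one coordinate.*

*Then every procedure of inflation $L$ has worst-case expected $\mathsf{MSCE}_+$ at least $\beta\Delta^2/(64m^2)$ over the patchworks of these kernels. All these patchworks are realizable.*

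*Proof.* Write $\varphi_x=\varphi(x,\cdot)$. For every $x$,
$$\frac1m\sum_{k\in\mathbb Z_m}(1-\mu_{T_k}\varphi_x)\ge\frac1{m|U|}\sum_{j=0}^N\int_{S_j}(1-\varphi_x)\ge\frac1m\Big(1-\frac{\int\varphi_x}{|U|}\Big).\tag{A.2}$$
Define
$$H_s(\varphi,k)=\mathbb E\big[1-\mu_{T_{i(X)-k}}\varphi_X\mid s(X)=s\big]\in[0,1].$$
By (a), each $\bar P_\theta$ is realizable, so $\bar{\mathbb E}_\theta V(\widehat\varphi)\le Lv$. By (A.2), the average of $\bar{\mathbb E}_\theta H_s(\widehat\varphi,k)$ over uniform $(\theta,s,k)$ is at least $\Delta/m$.

By (c), replacing $\theta_s$ by $k$ in the law of the sample changes each term by at most $\Delta/(2m)$. The modified vector is again uniform, and its $s$th coordinate is $k$. Hence some $\theta$ satisfies
$$\bar{\mathbb E}_\theta\big[1-\mu_{C_\theta(X)}\widehat\varphi_X\big]=\frac1d\sum_s\bar{\mathbb E}_\theta H_s(\widehat\varphi,\theta_s)\ge\frac{\Delta}{2m}.$$
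Also $\bar{\mathbb E}_\theta\,\mu_B\widehat\varphi_X\le Lv/|B|$. By (b) and $\tau>1/2$,
$$\bar{\mathbb E}_\theta\int\{\tau-K^1_\theta(z)\widehat\varphi\}\,dz\ge\frac{\tau\Delta}{2m}-\frac{\alpha Lv}{|B|}\ge\frac\Delta{8m}.$$
Apply Lemma B.2 with $h(u)=(\tau-u)_+^2$, and then Jensen's inequality. The patchworks are realizable by (a). ∎

### A.7 Proof of Theorem 4.2

For (i) and (ii), choose $\mathcal A$ with a common point $y_*$. Let $\nu\ge\sum_{j=0}^N\mu_{S_j}$ be a finite measure on $U$, to be specified, with total mass $b$. For $0<\beta\le\alpha/(2b)$ and $0\le j\le N$, define
$$Q_j=\{\tau-\beta\nu(S_j)\}\,\delta_{y_*}+\beta\nu+\{\alpha-\beta\nu(U\setminus S_j)\}\,\mu_B.$$
Both coefficients in braces are at least $\alpha/2$. Thus $Q_j$ is a probability measure with $Q_j(S_j)=\tau$, and it dominates $\beta Q_j^1$, where $Q_j^1=\tau\mu_{S_j}+\alpha\mu_B$. The probability measure $Q_j^0=(Q_j-\beta Q_j^1)/(1-\beta)$ therefore also gives $S_j$ mass $\tau$.

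Let $Z=X$. Where $C_\theta(z)=S_j$, put $K^\sigma_\theta(z)=\delta_z\otimes Q_j^\sigma$ for $\sigma=0,1$. Conditions (a) and (b) of Lemma A.1 hold. It remains to choose $\nu$ and $\beta$ so that (c) holds.

*Part (i).* Take $\mathcal A$ to be an antichain and $d=1$. For each $j\ge1$, the antichain property gives a point $a_j\in S_0\setminus S_j$. Minimality gives a point $u_j\in S_j$ that lies in no other $S_i$, $0\le i\le N$. Put
$$\nu_0=\sum_{j=0}^N\mu_{S_j}+(N+1)\sum_{j=1}^N\delta_{a_j}.$$
For $j\ge1$,
$$\nu_0(S_j)\le(N+1)+(N+1)(N-1)=(N+1)N\le\nu_0(S_0).$$
So we may define
$$\nu=\nu_0+\sum_{j=1}^N\{\nu_0(S_0)-\nu_0(S_j)\}\,\delta_{u_j}.$$
This measure gives the same mass to $S_0,\dots,S_N$. All the $Q_j$ then coincide, and so do all the $\bar P_\theta$. Lemma A.1 with $\beta=\alpha/(2b)$ proves (i), with $M_0=m$.

*Part (ii).* Take $\nu=\sum_{j=0}^N\mu_{S_j}$, $M_0=m$ and $d=\lfloor\log M/\log m\rfloor\ge\log M/(2\log m)$. Two laws $Q_i,Q_j$ differ by moving mass at most $\beta b$ between $\delta_{y_*}$ and $\mu_B$. Each of these components has mass at least $\alpha/2$. Hence
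$$\mathrm{KL}(Q_i\|Q_j)\le\chi^2(Q_i\|Q_j)\le4\beta^2b^2/\alpha.$$
Changing one coordinate of $\theta$ affects covariates of total probability $1/d$. Pinsker's inequality gives
$$\mathrm{TV}(\bar P_\theta^n,\bar P_{\theta'}^n)\le\beta b\sqrt{\frac{2n}{\alpha d}}.$$
Condition (c) therefore holds for
$$\beta=\min\Big\{\frac\alpha{2b},\ \frac{\Delta}{2mb}\sqrt{\frac{\alpha d}{2n}}\Big\},$$
and Lemma A.1 proves (ii).

*Part (iii).* This uses a separate construction. Let $m=\lceil16Ln\rceil$. Take disjoint shapes $T_1,\dots,T_m$ of common volume $v$, and a set $B$ of volume $mv$ disjoint from them.

Let $X$ take each value $s\in[d]$ with probability $1/(2n)$, and the value $0$ otherwise. For $\theta\in[m]^d$, put $C_\theta(s)=T_{\theta_s}$ and $C_\theta(0)=T_1$. Let $Y\mid X\sim\tau\mu_{C_\theta(X)}+\alpha\mu_B$, and draw $\theta$ uniformly.

The event $E_s$ that $s$ is absent from the sample has probability at least $1/2$. Given $E_s$, the coordinate $\theta_s$ is uniform and independent of $\widehat\varphi$. Averaged over $\theta_s$, the label law at $s$ has density at most $1/(mv)$. The inflation constraint gives $\mathbb E\int\widehat\varphi_s\le2nLv$. Consequently,
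$$\mathbb E\big[\mathbf 1_{E_s}\{\alpha(s;\widehat\varphi)-\alpha\}\big]\ge\frac\tau2-\frac{2nL}m\ge\frac18.$$
By Jensen's inequality, each $s\in[d]$ contributes at least $1/(128n)$ to the average risk. ∎

### A.8 Proof of Theorem 4.3

The union of all candidates has volume at most $\Lambda_3\min_j|C_j(x)|$ at each $x$. It contains the valid candidate, so it never undercovers. This proves the first claim.

For $L<\Lambda_3$, use Section A.6 with $d=1$. Put $\nu=\sum_{j=0}^N\mu_{S_j}$ and $\beta=\alpha/\{4(N+1)\}$, and set
$$h_0=\frac1m\sum_i\mu_{S_0}(T_i)\ge1-\frac Nm,\qquad h_1=\frac1m\sum_i\nu(T_i)\le N+1.$$
Then $a=(\tau-\beta h_1)/h_0$ lies in $[0,\tau+\alpha/2]$. Define the probability measure
$$Q=a\mu_{S_0}+\beta\nu+(1-a-\alpha/4)\,\mu_B.$$
Its last coefficient is at least $\alpha/4\ge\beta\alpha$.

For every $\theta$, let $\bar P_\theta$ be the law under which $X,Y,Z$ are independent, $X$ and $Z$ are uniform, and $Y\sim Q$. By cyclic symmetry, every candidate has coverage $ah_0+\beta h_1=\tau$.

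Let $K^1_\theta(z)$ be the law described in condition (b), for all $z$. The law $\mu_{[0,1)}\otimes Q$ dominates $\beta K^1_\theta(z)$, so
$$K^0_\theta(z)=\frac{\mu_{[0,1)}\otimes Q-\beta K^1_\theta(z)}{1-\beta}$$
is a probability measure. It gives the graph of $C_\theta$ mass $\tau$. Conditions (a) and (b) hold, and (c) holds because $\bar P_\theta$ does not depend on $\theta$. Lemma A.1 completes the proof, with $M_0=m$. ∎

## B Auxiliary Lemmas

Both lemmas are standard. We include the proofs for completeness.

**Lemma B.1** (Cesa-Bianchi et al., 2007). *Let $\lambda>0$, let $w_1$ be uniform on $[M]$, and let $w_{t+1,j}\propto w_{t,j}(1+\lambda g_{t,j})$, where $|\lambda g_{t,j}|\le1/2$. Then for every $j$,*
$$\sum_{t=1}^n\Big(g_{t,j}-\lambda g_{t,j}^2-\sum_iw_{t,i}g_{t,i}\Big)\le\frac{\log M}\lambda.$$

*Proof.* We have
$$1\ge w_{n+1,j}=\frac1M\prod_{t=1}^n\frac{1+\lambda g_{t,j}}{1+\lambda\sum_iw_{t,i}g_{t,i}}.$$
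Take logarithms and use $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$. ∎

Let $Z$ be uniform on $[0,1)$, and let $K^0(z),K^1(z)$ be Markov kernels for $(X,Y)$. A *patchwork* is a law obtained by splitting $[0,1)$ into finitely many equal intervals and using one of the two kernels on each.

**Lemma B.2.** *Let $\bar P$ have kernel $(1-\beta)K^0+\beta K^1$. For every procedure and every measurable $h:[0,1]\to[0,1]$,*
$$\sup_{P\text{ patchwork}}\mathbb E_P\,h\big(1-\alpha(Z;\widehat\varphi)\big)\ge\bar{\mathbb E}\int\big\{(1-\beta)\,h(K^0(z)\widehat\varphi)+\beta\,h(K^1(z)\widehat\varphi)\big\}\,dz.$$

*Proof.* Use $J$ intervals, and choose the kernel on each by an independent Bernoulli$(\beta)$ bit. With probability at least $1-n(n+1)/(2J)$, the $n$ sample values of $Z$ and the test value fall in distinct intervals.

Given any such configuration, their $n+1$ bits are independent. The sample then has the same conditional law as under $\bar P$, and the test bit is independent of it. The average of the left-hand expectation over patchworks is therefore within $n(n+1)/(2J)$ of the right-hand side. Let $J\to\infty$. ∎
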